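# Can Exploiting Independence Hurt Generalization?

Claude

*Autonomous unpublished manuscript*

## Sample Complexity of PERM on Learnable Classes

**Abstract.** On product distributions, the product of the empirical marginals can be exponentially more sample-efficient than the empirical distribution, and its expected uniform deviation is never larger. This suggests that Product Empirical Risk Minimization (PERM) should always be preferred to Empirical Risk Minimization (ERM). We show that the comparison can be reversed by the largest possible factor. For any fixed accuracy $\varepsilon$, there is a class on $n$ coordinates with $k$ values each that every ERM learns from two samples on every product distribution, while every PERM needs $\Omega(nk)$ samples. We then determine how much approximate minimization helps. If a class is learnable from $r\le\sqrt n$ samples, then in the worst case $r\cdot n^{2^{-\Theta(s)}}$ samples are needed before some $s\varepsilon$-approximate PERM is good. The lower bound holds for every distribution estimator that does not see the class. Thus, reducing learning to distribution learning has an unavoidable dimension-dependent cost on product distributions.

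## 1 Introduction

A common way to learn is to estimate the input distribution and then optimize against the estimate. When the distribution is a product of $n$ marginals on $k$ points each, there are two natural estimates. The empirical distribution leads to ERM, and the product of the empirical marginals leads to PERM. To reach total variation distance $\varepsilon$, the second needs $O(nk/\varepsilon^2)$ samples [GHTZ21], whereas Lin [Lin22] shows that the first needs $\Omega(k^n/\varepsilon^2)$. Lin concludes that independence helps only through algorithms designed for it. This note studies how far the advantage of such algorithms extends when the goal is to learn a given hypothesis class.

**Earlier comparisons of ERM and PERM.** Known guarantees for product distributions favor PERM. Cai and Daskalakis [CD17] and Holzman, Moran and Shlimovich [HMS26] give uniform estimation bounds that depend on the class only through its restrictions to axis-parallel lines. The latter also exhibit a simple class on which the empirical mean fails. Xie, Ma and Xin [XMX24] compare the two principles for inventory policies. In their experiments ERM wins under strong correlation, where the product model is misspecified.

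Without independence, exact ERM can fail on a learnable problem [SSSS10, BL26]. However, Shalev-Shwartz, Shamir, Srebro and Sridharan [SSSS10] prove that *approximate* ERM always suffices, at a cost that does not depend on the domain. The obstacle we study is the optimism of a plug-in optimum, known in decision analysis as the optimizer's curse [SW06]; see [GR21] for high-dimensional linear problems.

**Contribution of this note.** We ask:

> *If a class can be learned from few samples on every product distribution, can PERM learn it from few samples too? Can any method that first estimates the distribution?*

Both answers are negative, and we quantify by how much.

1. ERM can beat PERM by the largest possible factor: two samples against $\Omega(nk)$ (Section 3). This does not rely on tie-breaking. All approximate minimizers of the empirical risk succeed, and all approximate minimizers of the product empirical risk fail.
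2. No other estimator avoids a polynomial loss (Section 4). For every estimator there is a class, learnable to accuracy $O(\varepsilon)$ from $O(r)$ samples, on which all $s\varepsilon$-approximate minimizers fail with $r\cdot n^{2^{-O(s)}}$ samples.
3. This doubly exponential trade-off is the right one (Section 5). For every such class, some $s\varepsilon$-approximate PERM succeeds with $r\cdot n^{2^{-\Omega(s)}}$ samples, regardless of $k$. With only $O(r)$ samples, the worst-case slack is of order $\varepsilon\log\log n$.

## 2 Learning via Distribution Learning

Let $T=T^1\times\cdots\times T^n$ be a finite product space, and let $\mathcal H$ be a class of loss functions $h:T\to[0,1]$. For a distribution $D$ on $T$, define the risk, the optimal risk and the excess risk by
$$R_D(h)=\mathbb E_{x\sim D}\,h(x),\qquad \mathrm{OPT}(D)=\inf_{h\in\mathcal H}R_D(h),\qquad \mathrm{ex}_D(h)=R_D(h)-\mathrm{OPT}(D).$$
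We call $\mathcal H$ *$(r,\varepsilon)$-learnable* if some algorithm, given $r$ samples from any product distribution $D$, outputs $\hat h\in\mathcal H$ with $\mathbb E\,\mathrm{ex}_D(\hat h)\le\varepsilon$.

Let $S=(s_1,\dots,s_m)\sim D^m$. An *estimator* is a possibly randomized map $A$ from $T^m$ to distributions on $T$. The two main examples are
$$\mathrm{emp}(S)=\frac1m\sum_{i=1}^m\delta_{s_i},\qquad \mathrm{Pemp}(S)=E^1\times\cdots\times E^n,\quad\text{where } E^j=\frac1m\sum_{i=1}^m\delta_{s_i^j}.$$
ERM minimizes risk on $\mathrm{emp}(S)$, and PERM minimizes risk on $\mathrm{Pemp}(S)$.

Our lower bounds use a strong notion of failure. An estimate $E$ of $D$ *fails at slack $\eta$* if
$$\mathrm{ex}_E(h)\le\eta\ \Longrightarrow\ \mathrm{ex}_D(h)\ge\tfrac14\qquad\text{for all }h\in\mathcal H.$$
In that case no tie-breaking rule, and no regularizer with values in $[0,\eta]$, can rescue risk minimization on $E$.

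### 2.1 PERM is never worse in uniform convergence

By [GHTZ21, Theorem 1], if $|T^j|\le k$ for all $j$, then $O(\frac{nk}{\varepsilon^2}\log\frac1\delta)$ samples make all risks under $\mathrm{Pemp}(S)$ accurate to within $\varepsilon$, with probability $1-\delta$. The advantage of $\mathrm{Pemp}$ also holds class by class.

**Fact 1.** *For every class $\mathcal H$, product distribution $D$ and sample size $m$,*
$$\mathbb E\sup_{h}|R_{\mathrm{Pemp}(S)}(h)-R_D(h)|\le\mathbb E\sup_h|R_{\mathrm{emp}(S)}(h)-R_D(h)|.$$

To see this, shuffle each coordinate of the samples by an independent random permutation. The result $S'$ has law $D^m$, and $\mathbb E[\mathrm{emp}(S')\mid S]=\mathrm{Pemp}(S)$, so Jensen's inequality applies. This is the classical averaging argument for U-statistics [Hoe63]; see [KCJ22] for the corresponding variance comparison. In particular, uniform convergence bounds cannot reveal an advantage of ERM over PERM.

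### 2.2 Approximate ERM suffices in the distribution-free setting

Suppose a class is learnable over *all* distributions. Then [SSSS10] shows that $\mathrm{OPT}(\mathrm{emp}(S))$ converges to $\mathrm{OPT}(D)$, at a rate that depends only on the rate of the learner. Hence good hypotheses are approximate empirical minimizers. The proof runs the learner on samples drawn from $\mathrm{emp}(S)$. Since $\mathrm{Pemp}(S)$ is itself a product distribution, one might expect the same theorem for PERM. We will see that the product version must depend on $n$.

## 3 Two Samples for ERM, $\Omega(nk)$ Samples for PERM

In Sections 3 and 4, $L$ is a positive integer and
$$\varepsilon=\frac1{3L},\qquad c_\ell=\frac23-\ell\varepsilon\in\Big[\frac13,\frac23\Big]\quad(0\le\ell\le L).$$
The absolute constant $c>0$ is sufficiently small, and the absolute constant $C$ is then sufficiently large.

**Theorem 1.** *Let $\log n\ge C4^L$, and let $k$ be even with $2\le k\le 2^{n^{1/4}}$. There is a finite class $\mathcal H$ on a product space with $|T^j|=k$ such that:*

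*(a) For every product distribution $D$ and every $m\ge2$, with probability at least $1-e^{-\sqrt n/4}$,*
$$\mathrm{ex}_D(h)\le 80\,\mathrm{ex}_{\mathrm{emp}(S)}(h)+11\varepsilon\qquad\text{for all }h\in\mathcal H.$$

*(b) If $D$ is uniform and $2\le m\le c\,nk/\log(1/\varepsilon)$, then with probability $1-O(1/n)$, $\mathrm{Pemp}(S)$ fails at slack $\varepsilon/2$.*

*(c) If $D$ is uniform, $1\le\ell\le L$ and $2\le m\le n^{3^{-\ell}/16}$, then with probability $1-O(1/n)$, $\mathrm{Pemp}(S)$ fails at slack $\ell\varepsilon/2$.*

**Remark 1.** By Section 2.1, PERM reaches any constant accuracy on any class with $O(nk)$ samples. So for fixed $\varepsilon$, the gap between (a) and (b) is the largest possible up to a constant factor.

**Remark 2.** With $\ell=L$, part (c) gives failure at the constant slack $1/6$, however small $\varepsilon$ is.

A simple example with infinitely many coordinates shows why PERM can fail on an easy class. On $\{\pm1\}^{\mathbb N}$, take the constant hypothesis $1/2$, and for each $z\in\{\pm1\}^{\mathbb N}$ the hypothesis
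$$h_z(x)=\mathbf 1\Big[\limsup_n\tfrac1n\textstyle\sum_{j\le n}z^jx^j\le0\Big].$$
Let $D$ have means $\mu_j$, and put $\rho=\limsup_n\frac1n\sum_{j\le n}\mu_j^2$. By the strong law of large numbers, if $\rho=0$ then every $h_z$ has risk $1$, and if $\rho>0$ then $h_{s_1}$ almost surely has risk $0$. Testing $h_{s_1}$ on $s_2$ therefore finds an optimal hypothesis. But for uniform $D$, the distribution $\mathrm{Pemp}(S)$ has $\rho=1/m>0$. So PERM selects some $h_z$ at every sample size.

In finite dimension, "positive correlation" must be replaced by thresholds. A sample has correlation about $\rho$ with fresh points, while no point has correlation above $\sqrt\rho$. We use thresholds $\gamma_1,\gamma_1^{1/3},\gamma_1^{1/9},\dots$ and lower the loss by $\varepsilon$ at each one, so that a sample is at most one step from optimal. To make ERM succeed, we let a hypothesis memorize the sample only if it uses nearly the right threshold.

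### 3.1 Proof of Theorem 1

We write $o(\varepsilon)$ for a quantity whose ratio to $\varepsilon$ tends to $0$ as $C\to\infty$, uniformly in all other parameters.

**The class.** Let $T^j=\{\pm1,\dots,\pm k/2\}$. Let $d(x,z)$ be the fraction of coordinates in which $x$ and $z$ have different signs, and let $\langle x,z\rangle=1-2d(x,z)$. Put
$$\tau=n^{-1/4},\qquad \gamma_\ell=n^{-3^{-\ell}/8}\ \ (1\le \ell\le L),\qquad M_1=(nk)^2,\qquad M_2=(nk)^4.$$
Then $\gamma_1=n^{-1/24}$ and $\gamma_\ell=\gamma_{\ell+1}^3$. Both $\gamma_L$ and $1/\log n$ are $o(\varepsilon)$. Define the windows
$$W_0=[-1,2\gamma_1],\qquad W_\ell=[\gamma_\ell/2,\,2\gamma_{\ell+1}]\ \ (0<\ell<L),\qquad W_L=[\gamma_L/2,1].$$

Let $\varphi(t)=8\log_n\max\{1,t/\tau\}$. This function varies slowly:
$$t\le3\max\{t_1,t_2,\tau\}\ \Longrightarrow\ \varphi(t)\le\max\{\varphi(t_1),\varphi(t_2)\}+o(\varepsilon).\tag{1}$$
For a *level* $\ell\in\{0,\dots,L\}$ and a nonempty set $B\subseteq T$, let $h_{\ell,B}(x)=\min_{z\in B}\psi_\ell(x,z)$, where
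$$\psi_\ell(x,z)=\begin{cases}\min\{c_\ell,\varphi(d(x,z))\}&\text{if }\ell=0\text{ or }\langle x,z\rangle\ge\gamma_\ell/4,\\ 1&\text{otherwise.}\end{cases}$$
We always have $\psi_\ell(x,z)\le\varphi(d(x,z))$, because in the second case $d(x,z)\ge1/4$ and $\varphi(1/4)\ge1$.

The class is $\mathcal H=\mathcal C\cup\mathcal M\cup\mathcal G$, with the following parts.

- $\mathcal C$ consists of all $h_{\ell,B}$ such that $|B|\le M_1$ and $\langle z,z'\rangle\in W_\ell$ for all distinct $z,z'\in B$. Let $\mathcal C_1$ be the subclass with $|B|=1$.
- $\mathcal M$ consists of all $h\cdot(1-0.9\cdot\mathbf 1_Q)$ with $h\in\mathcal C_1$ and $Q\subseteq T$, $|Q|\le M_2$. Such a hypothesis inherits the level of $h$. These hypotheses protect ERM at intermediate sample sizes.
- $\mathcal G$ contains a hypothesis $g_w$ for each tuple of odd functions $w_j:T^j\to\{\pm1\}$. It equals $c_1$ if $\sum_jw_j(x^j)\ge3\sqrt n$, and $1$ otherwise.

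**The optimal risk.** Fix a product distribution $D$. Let $\mu_j=\mathbb E\,\mathrm{sgn}(x^j)$, and put
$$\rho=\frac1n\sum_j\mu_j^2,\qquad v=\frac{1-\rho}2,\qquad \rho_z=\mathbb E_{x\sim D}\langle x,z\rangle .$$
By Cauchy–Schwarz, $\rho_z\le\sqrt\rho\le1-v$. Let $a$ be the largest $\ell\ge1$ with $\gamma_\ell\le\rho$, or $0$ if there is none. The quantity
$$u=\min\{c_a,\varphi(v)\}$$
will approximate $\mathrm{OPT}(D)$.

For a fixed $z$ and independent $x,x'\sim D$, Hoeffding's inequality shows that each of
$$|\langle x,z\rangle-\rho_z|\le\tau,\qquad|\rho_x-\rho|\le\tau,\qquad|\langle x,x'\rangle-\rho|\le\tau\tag{2}$$
fails with probability at most $p=2e^{-\sqrt n/2}$. The bound on $k$ gives $M_2^2p\le e^{-\sqrt n/3}$. Call $z$ *typical* if $|\rho_z-\rho|\le\tau$. Typical points exist by (2).

**Lemma 1.**

1. *Let $h_{\ell,B}\in\mathcal C$. Outside a set of probability at most $M_1p$, we have $h_{\ell,B}\ge\min\{c_\ell,\varphi(v)-\varepsilon\}$ and $h_{\ell,B}\ge u-\varepsilon$.*
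2. *If $v>\tau$, then every point of $T$ has probability at most $p$.*
3. *If $z$ is typical, then $R_D(h_{a,\{z\}})\le u+o(\varepsilon)$.*
4. *$\mathrm{OPT}(D)\ge u-\varepsilon-o(\varepsilon)$.*

*Proof.* For part 1, by (2) we may assume $\langle x,z\rangle\le\sqrt\rho+\tau$ for all $z\in B$. Then $v\le2d(x,z)+\tau$, and (1) gives the first bound. The second bound follows if $\ell\le a+1$. If $\ell\ge a+2$, then $\rho<\gamma_{\ell-1}=\gamma_\ell^3$. Hence $\sqrt\rho+\tau<\gamma_\ell/4$ and $h_{\ell,B}(x)=1$.

For part 2, the event $x=z$ implies $\langle x,z\rangle-\rho_z\ge v>\tau$.

For part 3, with probability at least $1-p$ we have $\langle x,z\rangle\ge\rho-2\tau$. This is at least $\gamma_a/4$ when $a\ge1$, and it gives $d(x,z)\le v+\tau$. Now apply (1).

For part 4, the claim is trivial if $v\le\tau$, since then $u=0$. Otherwise parts 1 and 2 handle $\mathcal C$ and $\mathcal M$, and every $g_w$ is at least $c_1\ge u-\varepsilon$. ∎

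Write $\hat R=R_{\mathrm{emp}(S)}$. Call $S$ *regular* if all samples are typical and $|\langle s_i,s_{i'}\rangle-\rho|\le\tau$ for all $i\ne i'$. The next lemma says that a hypothesis that fits a regular sample well is good.

**Lemma 2.** *Let $S$ be regular and $m\ge2$. Every $h\in\mathcal C$ with $\hat R(h)\le1/8$ satisfies*
$$R_D(h)\le\max\{u+\varepsilon,\,2\hat R(h)\}+o(\varepsilon).$$

*Proof.* Let $h=h_{\ell,B}$ and $t=2\hat R(h)\le1/4$. The second smallest of the values $h(s_i)$ is at most $\frac m{m-1}\hat R(h)\le t<c_\ell$. So there are samples $s,s'$ with different indices, and points $z,z'\in B$, such that $\varphi(d(s,z))\le t$ and $\varphi(d(s',z'))\le t$. Both distances are therefore at most $\omega=n^{-7/32}$.

With probability at least $1-p$, a fresh $x\sim D$ has $\langle x,s\rangle\ge\rho-2\tau$. Fix such an $x$. Then $d(x,z)\le v+\tau+d(s,z)$, so by (1),
$$h(x)\le\varphi(d(x,z))\le\max\{\varphi(v),t\}+o(\varepsilon).$$
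This proves the lemma if $u=\varphi(v)$.

Otherwise $u=c_a$ and $\varphi(v)\ge1/3$, so $v\ge n^{-5/24}$. Hence $d(s,s')\ge v-\tau>2\omega$, which forces $z\ne z'$. Therefore $\langle z,z'\rangle\in W_\ell$. Moreover, $|\langle z,z'\rangle-\rho|\le\tau+4\omega\le5\omega$. The two ends of the window now give two conclusions.

- If $\ell\ge1$, then $\langle x,z\rangle\ge\rho-2\tau-2\omega\ge\gamma_\ell/2-9\omega\ge\gamma_\ell/4$. Thus $h(x)\le c_\ell$, which also holds for $\ell=0$.
- If $\ell\le a-2$, then $\gamma_a\le\rho\le2\gamma_a^3+5\omega$, which is false. Thus $\ell\ge a-1$.

Together these give $h(x)\le c_a+\varepsilon=u+\varepsilon$. ∎

**Proof of (a).** We have $|\mathcal C_1|\le e^{nk}$ and $|\mathcal C\cup\mathcal G|\le e^{(nk)^3}$. By (2), Lemma 1, Hoeffding's inequality and a union bound, the following hold together with probability at least $1-e^{-\sqrt n/4}$.

- If $m\le M_2$, then $S$ is regular.
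- If $m>M_1$, then every $h\in\mathcal C_1$ has $|\hat R(h)-R_D(h)|\le\tau$, and has $h(s_i)<u-\varepsilon$ for at most a $2\tau$ fraction of the samples.
- If $m>M_2$, then every $h\in\mathcal C\cup\mathcal G$ has $|\hat R(h)-R_D(h)|\le\tau$.

Let $h^*=h_{a,\{z\}}$ for a typical $z$. Take any $f\in\mathcal H$ and put $\eta=\mathrm{ex}_{\mathrm{emp}(S)}(f)$. We may assume $\eta\le1/80$, since otherwise (a) is trivial. By Lemma 1(4), it suffices to prove
$$R_D(f)\le u+9\varepsilon+20\eta+o(\varepsilon).\tag{3}$$

*Case 1: $m\le M_1$.* Let $B$ be the set of sample points. By regularity $h_{a,B}\in\mathcal C$, and its empirical risk is $0$. Hence $\hat R(f)=\eta$, so $f\notin\mathcal G$. There is then an $h\in\mathcal C$ with $h/10\le f\le h$. It has $\hat R(h)\le10\eta\le1/8$, and Lemma 2 gives (3).

*Case 2: $M_1<m\le M_2$ and $f\in\mathcal C\cup\mathcal G$.* Let $Q$ be the set of sample points. Comparing $f$ with $h^*\cdot(1-0.9\cdot\mathbf 1_Q)$ gives
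$$\hat R(f)\le u/10+\eta+o(\varepsilon)\le1/8.$$
So $f\in\mathcal C$, and Lemma 2 gives (3).

*Case 3: $m>M_2$ and $f\in\mathcal C\cup\mathcal G$.* Here $R_D(f)\le R_D(h^*)+\eta+2\tau$, which gives (3).

*Case 4: $m>M_1$ and $f\in\mathcal M$.* Write $f=qh$ with $h\in\mathcal C_1$ and $q=1-0.9\cdot\mathbf 1_Q$. Put $b=u-\varepsilon$. Pointwise,
$$q(h-b)\ge\tfrac1{10}(h-b)-\mathbf 1[h<b],\qquad q(h^*-b)\le(h^*-b)+\mathbf 1[h^*<b].$$
Since $qh^*\in\mathcal H$, averaging over the sample gives
$$\eta\ge\hat R(qh)-\hat R(qh^*)\ge\tfrac1{10}\big(R_D(h)-b\big)-\varepsilon-o(\varepsilon).$$
As $f\le h$, this gives (3).

**Proof of (b) and (c).** Let $D$ be uniform, so that $\rho_z=0$ for all $z$. We have $\mathrm{OPT}(D)\le2/3$. By (2) and Lemma 1(2), every hypothesis in $\mathcal C\cup\mathcal M$ of positive level has risk $1-o(\varepsilon)$. By Chebyshev's inequality, every $g_w$ has risk at least $1-\frac23\cdot\frac19>\frac23+\frac14$. So only level-$0$ hypotheses can have excess risk below $1/4$. We show that they are not approximate minimizers on $P=\mathrm{Pemp}(S)$.

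The parameter $\rho(P)$ is an average of $n$ independent variables in $[0,1]$, each with mean $1/m$. So $|\rho(P)-1/m|\le\tau$ with probability at least $1-p$. In that case $v(P)\ge1/5$, and Lemma 1(1)–(2), applied to the product distribution $P$, gives
$$R_P(h)\ge c_0-o(\varepsilon)\qquad\text{for every }h\text{ of level }0.\tag{4}$$

In (c) we have $m\le\gamma_\ell^{-1/2}$, so $\rho(P)\ge\gamma_\ell$. Lemma 1(3) gives $\mathrm{OPT}(P)\le c_0-\ell\varepsilon+o(\varepsilon)$. Together with (4), this proves (c).

For (b) we use the following lemma, proved in Appendix A.

**Lemma 3.** *Let $D$ be uniform and $Y_j=\sum_{t=1}^{k/2}|E^j(t)-E^j(-t)|$. With probability $1-O(1/n)$,*
$$\sum_jY_j\ge \frac{n}{2\sqrt{1+6m/k}}.$$

For $t>0$, let $w_j(t)=-w_j(-t)$ be the sign of $E^j(t)-E^j(-t)$, with ties broken arbitrarily. Under $P$, the sum $\sum_jw_j(x^j)$ has mean $\sum_jY_j$. For $m\le c\,nk/\log(1/\varepsilon)$, Lemma 3 makes this mean at least $3\sqrt n+\sqrt{2n\log(4/\varepsilon)}$. By Hoeffding's inequality, $P(g_w=1)\le\varepsilon/4$. Hence $\mathrm{OPT}(P)\le c_0-3\varepsilon/4$, and (4) proves (b). ∎

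## 4 A Lower Bound for Every Distribution Estimator

One might hope to repair PERM by smoothing the marginals, shrinking them, or mixing $\mathrm{Pemp}$ with $\mathrm{emp}$. The next theorem shows that no such repair removes the dependence on $n$.

**Theorem 2.** *Let $r\ge1$ be an integer with $\log(n/r)\ge C4^L$. Let $1\le\ell\le L$ and $m\le r\,(n/r)^{3^{-\ell}}$. For every estimator $A$ on $T=\{\pm1\}^n$, there are an $(r+1,2\varepsilon)$-learnable class and a product distribution $D$ such that $A(S)$ fails at slack $\ell\varepsilon/2$ with probability at least $0.99$.*

**Remark 3.** The output of $A$ need not be a product distribution. The only restriction is that $A$ is chosen before the class, as in the distribution learning problem of [GHTZ21, Lin22].

### 4.1 Proof of Theorem 2

Put $N=n/r$, $\zeta_i=N^{-3^{-i}}$ and $\theta_i=\zeta_i\sqrt N$ for $1\le i\le L$. Then $\theta_1=N^{1/6}$, $\zeta_i=\zeta_{i+1}^3$ and $\zeta_L=o(\varepsilon)$. Norms and dot products in this section are Euclidean.

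For $\nu\in[-1,1]^n$, let $\mathcal H_\nu$ consist of the constant $h_0\equiv c_0$ and the hypotheses
$$h_{i,w}(x)=\begin{cases}c_i&\text{if }w\cdot(x-\nu)\ge\theta_i,\\1&\text{otherwise,}\end{cases}\qquad 1\le i\le L,\quad\|w\|\le1.$$

**Every $\mathcal H_\nu$ is learnable.** Let $D$ be a product distribution with mean $\nu+b$. For $\|w\|\le1$ we have $\mathrm{Var}(w\cdot x)\le1$, so
$$\Pr\big[\,|w\cdot(x-\nu)-w\cdot b|\ge\theta_1/2\,\big]\le4N^{-1/3}=o(\varepsilon).\tag{5}$$
Let $a$ be the largest $i$ with $\|b\|\ge\theta_i/2$, or $0$ if there is none. By (5), hypotheses with $i>a$ have risk $1-o(\varepsilon)$. Hence $\mathrm{OPT}(D)\ge c_a$.

The learner computes $y=\frac1r\sum_{t\le r}s_t-\nu$ and $w=y/\|y\|$, taking $w=0$ if $y=0$. It outputs $h_{i,w}$ for the largest $i$ with $w\cdot(s_{r+1}-\nu)\ge2\theta_i$. If there is none, it sets $i=0$ and outputs $h_0$.

By (5), with probability $1-o(\varepsilon)$ the statistic $w\cdot(s_{r+1}-\nu)$ is within $\theta_1/2$ of $w\cdot b$. A second use of (5) then bounds the risk of the output by $c_i+o(\varepsilon)$. It remains to show that $i\ge a-1$ with probability $1-o(\varepsilon)$. We may assume $a\ge2$.

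The noise $\xi=y-b$ satisfies $\mathbb E\|\xi\|^2\le N$ and $\mathbb E(\xi\cdot b)^2\le\|b\|^2$. By Markov's inequality, with probability $1-o(\varepsilon)$ we have
$$\|\xi\|\le\frac{\sqrt N}{48\zeta_a}\qquad\text{and}\qquad|\xi\cdot b|\le\frac{\|b\|^2}2.$$
In that case
$$w\cdot b\ge\frac{\|b\|^2/2}{\|b\|+\sqrt N/(48\zeta_a)}\ge3\zeta_a^3\sqrt N=3\theta_{a-1}.$$
The second inequality holds because the fraction increases with $\|b\|$, and $\|b\|\ge\zeta_a\sqrt N/2$. So $i\ge a-1$, and the expected excess risk is at most $\varepsilon+o(\varepsilon)\le2\varepsilon$.

**Every estimator fails on some $\mathcal H_\nu$.** Let $\alpha=1/(2\sqrt m)$. Draw $\sigma$ uniformly from $\{\pm1\}^n$, put $\nu=\alpha\sigma$, and let $D$ be the product distribution with mean $\nu$. By (5), all members of $\mathcal H_\nu$ except $h_0$ have excess risk at least $1/4$. We show that one of them looks much better than $h_0$ on $A(S)$.

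Let $\hat\sigma_j=\mathbb E[\sigma_j\mid S]$. Then $\mathbb E|\hat\sigma_j|$ is the total variation distance between $m$ independent signs of mean $\alpha$ and $m$ independent signs of mean $-\alpha$. The Hellinger affinity of these two laws is $(1-\alpha^2)^{m/2}$, so
$$\mathbb E\hat\sigma_j^2\le\mathbb E|\hat\sigma_j|\le\sqrt{1-(1-\alpha^2)^m}\le\tfrac12.$$

Let $w=(\hat\sigma-\sigma)/(2\sqrt n)$, so that $\|w\|\le1$. Draw $x\sim A(S)$. Expanding the product gives
$$Z:=w\cdot(x-\nu)=\frac{\alpha}{2\sqrt n}\sum_j(1-\hat\sigma_j^2)+\frac1{2\sqrt n}\sum_j(\hat\sigma_j-\sigma_j)(x^j+\alpha\hat\sigma_j).$$
The first sum has independent terms. Given $S$, the signs $\sigma_j$ are independent of each other and of $x$. So, given $(S,x)$, the second sum has independent centered terms, each of variance at most $9/4$. Therefore
$$\mathbb EZ\ge\frac18\sqrt{n/m},\qquad\mathrm{Var}\,Z\le\frac{\alpha^2}{16}+\frac9{16}\le1.$$

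Since $m\le r/\zeta_\ell$, we have $\theta_\ell\le\frac1{16}\sqrt{n/m}$. Chebyshev's inequality gives
$$\Pr[Z<\theta_\ell]\le256\,m/n\le256N^{-2/3}=o(\varepsilon).$$
By Markov's inequality, with probability at least $0.99$ we have $R_{A(S)}(h_{\ell,w})\le c_\ell+o(\varepsilon)$, and hence $\mathrm{ex}_{A(S)}(h_0)>\ell\varepsilon/2$. By averaging, this holds with probability at least $0.99$ for some fixed $\sigma$. ∎

## 5 A Matching Upper Bound for Approximate PERM

The exponent $3^{-\ell}$ in the lower bounds decays quickly as the slack grows. We now show that exponential decay is unavoidable. In Theorem 3 and its proof, $\varepsilon\ge0$ is arbitrary.

**Theorem 3.** *Let $\mathcal H$ be an $(r,\varepsilon)$-learnable class on any finite product space with $n$ coordinates, and let $m\ge2e^{36}r$. For every product distribution $D$ and every integer $t\ge0$,*
$$\mathrm{OPT}(D)-\mathbb E\,\mathrm{OPT}(\mathrm{Pemp}(S))\le(t+1)\,\varepsilon+n\Big(\frac{2r}m\Big)^{1.1^t}.$$

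Since $\mathbb E\,\mathrm{Pemp}(S)=D$, the left side equals $\mathbb E\,\mathrm{ex}_{\mathrm{Pemp}(S)}(h)-\mathrm{ex}_D(h)$ for every fixed $h$. So the theorem says that good hypotheses are approximate minimizers on $\mathrm{Pemp}(S)$. This includes the output of the learner on $r$ separate samples.

**Corollary 1.** *Let $\varepsilon=1/(3L)$, let $12\le s\le L/2$ be an integer, let $n$ be sufficiently large in terms of $L$, and let $r\le\sqrt n$. Call an estimator on $\{\pm1\}^n$ reliable if, for every $(r+1,2\varepsilon)$-learnable class and every product distribution, it fails at slack $s\varepsilon$ with probability at most $1/2$. Then the least sample size of a reliable estimator is*
$$r\cdot n^{2^{-\Theta(s)}},$$
*and $\mathrm{Pemp}$ attains a bound of this form.*

*Proof.* Theorem 2 with $\ell=2s$ excludes every $m\le r\,n^{9^{-s}/2}$. For the upper bound, take $t=\lfloor s/4\rfloor-2$ and $m\ge2e^{36}(r+1)(n/\varepsilon)^{1.1^{-t}}$. Fix $h$ with $\mathrm{ex}_D(h)\le\varepsilon$. Theorem 3 gives $\mathbb E\,\mathrm{ex}_{\mathrm{Pemp}(S)}(h)\le(2t+4)\varepsilon\le s\varepsilon/2$. Markov's inequality finishes the proof. ∎

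**Remark 4.** With $m=O(r)$ samples, Theorem 3 shows that slack $O(\varepsilon\log\log(n/\varepsilon))$ suffices. The factor $\log\log n$ is necessary. Indeed, for $r\le\sqrt n$, Theorem 2 with $\ell=L=\Theta(\log\log n)$ gives failure at slack $1/6=\Theta(\varepsilon\log\log n)$, even when $m/r$ is as large as $\exp((\log n)^{1/5})$.

### 5.1 Proof of Theorem 3

The idea is to move from $\mathrm{Pemp}(S)$ to $D$ through a sequence of random product distributions, raising the expected optimal risk by at most $\varepsilon$ per step. Each step replaces a distribution by its posterior mean and then adds noise, which can only lower the expected optimal risk. With suitably heavy-tailed noise, the distance to $D$ shrinks doubly exponentially.

The basic step is the standard comparison of Bayes risk with minimax risk.

**Lemma 4.** *Let $P=P^1\times\cdots\times P^n$ be a random product distribution. Let $I^1,\dots,I^n$ be observations such that the pairs $(P^j,I^j)$ are independent. Suppose each $I^j$ determines $r$ points of $T^j$ that are i.i.d. from $P^j$ given $P^j$. Then $\bar P=\prod_j\mathbb E[P^j\mid I^j]$ satisfies*
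$$\mathbb E\,\mathrm{OPT}(\bar P)\le\mathbb E\,\mathrm{OPT}(P)+\varepsilon.$$

*Proof.* Assemble the points into $r$ samples from $P$, and let $\hat h$ be the learner's output on them. Then $\mathbb ER_P(\hat h)\le\mathbb E\,\mathrm{OPT}(P)+\varepsilon$. Given $I=(I^1,\dots,I^n)$, the marginals $P^j$ are independent, so $\mathbb E[P\mid I]=\bar P$. Also, $\hat h$ is independent of $P$ given $I$. Hence $\mathbb ER_P(\hat h)=\mathbb ER_{\bar P}(\hat h)\ge\mathbb E\,\mathrm{OPT}(\bar P)$. ∎

**Spiked distributions.** Fix $D$, and let $q=1-(1-1/r)^r\in[\frac12,1]$. Given weights $\beta^j_i\in[0,1]$ and independent points $z_i^j\sim D^j$, for $j\le n$ and $i\le r$, let $P_{\beta,z}$ be the product distribution with marginals
$$P^j_{\beta,z}=D^j+\frac qr\sum_{i=1}^r\beta_i^j\big(\delta_{z_i^j}-D^j\big).$$
For a law $\pi$ on $[0,1]$, let $G(\pi)=\mathbb E\,\mathrm{OPT}(P_{\beta,z})$, where the weights are i.i.d. from $\pi$ and independent of $z$. Write $\pi\preceq\tilde\pi$ if $\tilde\pi$ stochastically dominates $\pi$. We need two properties:
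$$\pi\preceq\tilde\pi\ \Longrightarrow\ G(\tilde\pi)\le G(\pi),\tag{6}$$
$$G(\pi)\ge\mathrm{OPT}(D)-n\,\mathbb E_{\pi}\beta.\tag{7}$$

For (6), note that $\mathrm{OPT}$ is concave in each marginal, being an infimum of linear functions. So $\mathbb E_z\mathrm{OPT}(P_{\beta,z})$ is concave in any single weight $\beta_i^j$. By Jensen's inequality over $z_i^j$, it is largest at $\beta_i^j=0$. It is therefore nonincreasing in every weight, which gives (6).

Property (7) holds because the total variation distance between $P_{\beta,z}$ and $D$ is at most $\frac1r\sum_{i,j}\beta_i^j$.

**The first step.** As in [SSSS10], we first run the learner on a resample. For each $j$, draw $r$ independent uniform indices from $\{1,\dots,m\}$. Without looking at $S$, extend them to a set $J^j$ of exactly $r$ indices. Let $I^j$ consist of the drawn indices, the set $J^j$, and the values $(s_i^j)_{i\in J^j}$. Lemma 4 applies to $P=\mathrm{Pemp}(S)$, and
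$$\mathbb E[E^j\mid I^j]=D^j+\frac1m\sum_{i\in J^j}\big(\delta_{s_i^j}-D^j\big).$$
This is a spiked distribution with all weights equal to $r/(qm)\le2r/m$. By (6),
$$G(\delta_{2r/m})\le\mathbb E\,\mathrm{OPT}(\mathrm{Pemp}(S))+\varepsilon.\tag{8}$$

**The later steps.** Taking a posterior mean keeps us within the spiked family.

**Lemma 5.** *Let $\pi$ be a law on $(0,1)$ with moments $\kappa_b=\mathbb E_\pi\beta^b$. There are random variables $\beta'\in[0,1]$ and $K\in\{0,1,2,\dots\}$ such that:*

1. *The law $\pi'$ of $\beta'$ satisfies $G(\pi')\le G(\pi)+\varepsilon$.*
2. *If $K=0$ then $\beta'=0$. Otherwise $\beta'\le\kappa_{K+1}/\kappa_K$.*
3. *$\Pr[K\ge b]\le\kappa_b$ for every integer $b\ge1$.*

*Proof.* We describe the observation for one coordinate $j$, and omit the superscript on $\beta$ and $z$. For $1\le a,i\le r$, draw independent coins $U_{a,i}\sim\mathrm{Bernoulli}(1/r)$ and $V_{a,i}\sim\mathrm{Bernoulli}(\beta_i)$.

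Generate the $a$-th point as follows. If some $i$ has $U_{a,i}=1$, pick one such $i$ uniformly, and output $z_i$ if $V_{a,i}=1$. In all other cases output a fresh draw from $D^j$. By symmetry, each $i$ is picked with probability $q/r$. So, given $(\beta,z)$, the $r$ points are i.i.d. from $P^j_{\beta,z}$.

Let $N_i=\sum_aU_{a,i}$ and $K_i=\sum_aU_{a,i}V_{a,i}$. The observation $I^j$ reveals all $U_{a,i}$, all products $U_{a,i}V_{a,i}$, the points $z_i$ with $K_i\ge1$, and the uniform picks and fresh draws. It determines the $r$ points.

An unrevealed $z_i$ still has law $D^j$ and is independent of $\beta_i$. Hence
$$\mathbb E\big[\beta_i(\delta_{z_i}-D^j)\mid I^j\big]=\beta_i'(\delta_{z_i}-D^j),\qquad \beta_i'=\mathbf 1[K_i\ge1]\,\frac{\mathbb E_\pi[\beta^{K_i+1}(1-\beta)^{N_i-K_i}]}{\mathbb E_\pi[\beta^{K_i}(1-\beta)^{N_i-K_i}]}.$$
The pairs $(N_i,K_i)$ are i.i.d. over all $i$ and $j$, and are independent of $z$. The same is therefore true of the new weights, and Lemma 4 gives part 1.

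Under the law proportional to $\beta^{K_i}d\pi$, the increasing function $\beta$ and the nonincreasing function $(1-\beta)^{N_i-K_i}$ have nonpositive covariance. This gives part 2.

Finally, given $\beta_i$, we have $K_i\sim\mathrm{Bin}(r,\beta_i/r)$. So $\Pr[K_i\ge b]\le\binom rb r^{-b}\kappa_b\le\kappa_b$. ∎

It remains to choose the noise. For $\lambda>0$, let $\Lambda_\lambda$ be the law of $\exp(-\lambda^2/(2g^2))$, where $g$ is standard normal. The classical Laplace transform of the Lévy distribution, $\mathbb E\,e^{-y^2/(2g^2)}=e^{-y}$ for $y\ge0$, shows that $\Lambda_\lambda$ has moments
$$\kappa_b=e^{-\lambda\sqrt b}.$$
The following lemma is proved in Appendix B.

**Lemma 6.** *Let $\lambda\ge36$, and let $\pi$ be either $\Lambda_\lambda$ or the point mass at $e^{-\lambda}$. Then the law $\pi'$ from Lemma 5 satisfies $\pi'\preceq\Lambda_{1.1\lambda}$.*

Let $\lambda=\log(m/(2r))\ge36$. Put $\pi_0=\delta_{e^{-\lambda}}$, and $\pi_t=\Lambda_{1.1^t\lambda}$ for $t\ge1$. Lemmas 5 and 6, together with (6), give $G(\pi_{t+1})\le G(\pi_t)+\varepsilon$ for all $t\ge0$. The mean of $\pi_t$ is $e^{-1.1^t\lambda}$. So (7) and (8) give
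$$\mathrm{OPT}(D)-n\,e^{-1.1^t\lambda}\le G(\pi_t)\le\mathbb E\,\mathrm{OPT}(\mathrm{Pemp}(S))+(t+1)\varepsilon.$$
This is the claimed bound. ∎

## 6 Conclusion and Future Directions

The advantage of the product empirical distribution in estimation does not carry over to every learning problem. ERM can succeed with two samples where PERM needs as many as it takes to learn the whole distribution. More generally, any estimator that ignores the class loses a factor $n^{2^{-\Theta(s)}}$ at slack $s\varepsilon$, and PERM loses no more than a factor of this form.

We have not determined the constant hidden in $\Theta(s)$. Also, our classes are constructed for the purpose. It would be interesting to know whether ERM can beat PERM by an unbounded factor in auction design or optimal stopping with independent values.

# Appendix

## A Proof of Lemma 3

Fix $j$ and $t$, and let $X=m(E^j(t)-E^j(-t))$. This is a sum of $m$ independent symmetric variables in $\{0,\pm1\}$, each nonzero with probability $2/k$. With $\lambda=2m/k$, we have $\mathbb EX^2=\lambda$ and $\mathbb EX^4\le\lambda+3\lambda^2$. By Hölder's inequality,
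$$\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{(\mathbb EX^4)^{1/2}}\ge\frac{\lambda}{\sqrt{1+3\lambda}}.$$
Summing over $t$ gives $\mathbb EY_j\ge(1+6m/k)^{-1/2}$.

Changing one sample changes $Y_j$ by at most $2/m$, so the Efron–Stein inequality gives $\mathrm{Var}\,Y_j\le2/m$. The $Y_j$ are independent. By Chebyshev's inequality, their sum falls below half its mean with probability at most
$$\frac{8(1+6m/k)}{nm}=O(1/n).\qquad∎$$

## B Proof of Lemma 6

We first show that for every $y>0$,
$$\Pr[\beta'\ge e^{-y}]\le\exp\big(-\max\{\lambda,\ 0.4\lambda^2/y\}\big).\tag{9}$$

Suppose $\pi$ is the point mass. Then $\beta'\le e^{-\lambda}$, so the probability is $0$ for $y<\lambda$. For $y\ge\lambda$ it is at most $\Pr[K\ge1]\le e^{-\lambda}$, which is (9).

Suppose $\pi=\Lambda_\lambda$. By Lemma 5(2), the event $\beta'\ge e^{-y}$ implies $K\ge1$ and
$$y\ge\lambda\big(\sqrt{K+1}-\sqrt K\big)\ge\frac{0.4\lambda}{\sqrt K}.$$
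Thus $\sqrt K\ge\max\{1,0.4\lambda/y\}$, and Lemma 5(3) gives (9).

The maximum in (9) is at least the average of its two arguments with weights $1/6$ and $5/6$. Since $\lambda\ge36$,
$$\Pr[\beta'\ge e^{-y}]\le\exp\Big(-6-\frac{\lambda^2}{3y}\Big).$$

Now let $\beta\sim\Lambda_{1.1\lambda}$ and $x=1.1\lambda/\sqrt{2y}$. Integrate the normal density over $x\le|g|\le x+1$, and use $(x+1)^2\le1.1x^2+11$. This gives
$$\Pr[\beta\ge e^{-y}]=\Pr[|g|\ge x]\ge0.79\,e^{-(x+1)^2/2}\ge e^{-6-0.55x^2}\ge\exp\Big(-6-\frac{\lambda^2}{3y}\Big),$$
where the last step uses $0.55\cdot1.21/2<1/3$. Hence $\pi'\preceq\Lambda_{1.1\lambda}$. ∎
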